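# WHEN FIXMATCH'S ADVANTAGE OVER PSEUDO-LABELING IS PERMANENT: FEATURE LEARNING ON ARBITRARY COOCCURRENCE GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent analysis of a two-layer ReLU patch model shows that FixMatch has higher pseudo-label precision, lower error, and better features than Pseudo-Labeling. That result concerns four semantic features and a bounded interval of training times, during which both methods still train on wrong labels. We analyze the same model for all time and on every finite connected feature cooccurrence graph. Under explicit conditions, FixMatch corrects its confident mistakes and then keeps zero error, precision one, and full coverage forever. From the same initialization, Pseudo-Labeling never improves its error or its optimal linear-probe error. The gaps can approach their largest possible values. We also identify an obstruction that needs no wrong labels: under Pseudo-Labeling, each feature passes only a finite total amount of gradient to its neighbors. For small initial features, this confines learning to distance one from the labeled feature. On trees it gives a critical branching number, which we determine exactly in the high-confidence limit without label errors. FixMatch has no such limit on branching.

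## 1 INTRODUCTION

Pseudo-Labeling trains a classifier on its own confident predictions (Lee, 2013). FixMatch selects targets in the same way but fits them on strongly augmented inputs (Sohn et al., 2020). The change gives a large empirical gain. A theory of this gain should say whether strong augmentation merely accelerates learning or changes what is eventually learned.

Anonymous (2026) compares the methods in a network where each learner updates its own features and selections. Theorem 2 of that paper treats four semantic features joined by three cooccurring pairs. On a finite time interval, certified as $[0.45,0.48]$ in its example, FixMatch has learned four features and Pseudo-Labeling three. Both classifiers still misclassify the two groups on which a spurious feature conflicts with the label.

That theorem leaves the long-time question open. Indeed, in its certified example the representation gap has closed by time $0.7$ (Appendix B.9). Its proof also stays inside a bounded parameter region where evaluation samples are never selected and wrong labels are never released. Both events matter in the long run, and we follow the dynamics through them.

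We make three contributions.

First, we show that FixMatch learns every feature of any connected cooccurrence graph within an explicit time. Under an explicit condition it also releases its wrong pseudo-labels and later selects the same samples with correct labels.

Second, we prove a permanent separation in every quantity compared by the earlier theorem, with exact values. FixMatch attains the best possible value of each. Wrong selections, previously shown to delay Pseudo-Labeling, can block it forever.

Finally, we show that Pseudo-Labeling can fail permanently even when all its pseudo-labels are correct. We bound how far it propagates on general graphs and give two-sided bounds on trees. Every admissible initialization has a tree on which the representation gap never closes.

## 2 RELATED WORKS

**Feature learning in FixMatch.** The closest work is Anonymous (2026). We take from it the model, the signal formulas, the identities valid before evaluation samples are selected, and the linear-probe argument. We also use its lower bound on FixMatch's root signal and its observation that Pseudo-Labeling increases the ratio of spurious to semantic strength. Li et al. (2025) prove that FixMatch learns both features of each class in multi-view data. They allow random initialization and finite samples, which we do not, but their baseline is supervised learning and their selected labels are correct with high probability. The idea that augmentation exposes underused features appears there and in Shen et al. (2022).

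**Propagation and correction of pseudo-labels.** Propagation through a cooccurrence graph goes back to co-training (Blum & Mitchell, 1998; Balcan et al., 2004). Wei et al. (2021), Cai et al. (2021), and Lang et al. (2024) obtain correction or coverage guarantees from expansion assumptions. Oberman (2026) gives label-complexity bounds on augmentation graphs. These four works analyze classifiers that fit an objective well, whereas we compare two gradient trajectories. Self-training can succeed without strong views in linear models (Chen et al., 2020; Frei et al., 2022).

**Confirmation bias and gradient starvation.** Arazo et al. (2020) study the reinforcement of wrong pseudo-labels, and Chen et al. (2020) give linear examples in which self-training increases a spurious weight. Our second obstruction is a form of gradient starvation (Pezeshki et al., 2021). Its proof is related to the fact that samples with larger margins have summable logistic residuals (Soudry et al., 2018). We also use the layer-balance law of Du et al. (2018).

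## 3 A THEORY OF LONG-TIME FEATURE LEARNING

### 3.1 THE COMMON MODEL AND STARTING POINT

**Population and network.** Let $G=(V,E)$ be a finite connected graph with root $0$ and at least one edge. Vertices index semantic pathways, and an extra index $s$ denotes a spurious pathway. An input has patches $x_j^\pm\in\mathbb R^2$ in two class channels. The logit is

$$f(x)=\sum_{j\in V\cup\{s\}}\Big(a_j^+[\langle w_j^+,x_j^+\rangle]_+-a_j^-[\langle w_j^-,x_j^-\rangle]_+\Big).\tag{1}$$

The representation $Z$ is the vector of ReLU activations. The prediction is the sign of $f$, with zero mapped to $+1$.

Put $u_0=(1,1)^\top$ and $q_0=(0,1)^\top$. Labels $Y=\pm1$ are balanced in each group below. Listed patches lie in the true-class channel unless stated otherwise, and all others vanish.

| Group | Patches | Mass |
|---|---|---|
| Seed | $u_0$ at $0$ and $s$ | $\pi_0$ |
| Pair $ij\in E$ | $u_0$ at $i$ and $j$ | $\pi_{ij}$ |
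| Evaluation $j\in V$ | $q_0$ at $j$ | $\mu_j$ |
| Initial error | $u_0$ at $0$; $u_0$ at $s$ in the opposite channel | $\nu$ |
| Candidate error | $u_0$ at $0$; $\rho u_0$ at $s$ in the opposite channel | $\omega$ |

The masses sum to one and are positive, except that we also allow the *error-free population* $\nu=\omega=0$. Write $\pi_T=\sum_j\mu_j$. The labeled set has one seed sample per class. Anonymous (2026) studies the case $E=\{01,02,13\}$, $\pi_{ij}=\pi_e$, $\mu_j=\pi_T/4$.

**Training.** Fix $\tau\in(1/2,1)$, and set $\kappa=\log[\tau/(1-\tau)]$ and $h=\kappa/2$. A sample has gate $\chi=\mathbf 1\{|f(x)|\ge\kappa\}$ and pseudo-label $\widetilde y=\operatorname{sign}f(x)$. With these held fixed in each derivative, both layers follow gradient flow on

$$\alpha\mathcal L_\ell+\lambda\,\mathbb E\big[\chi\log(1+e^{-\widetilde y f(x')})\big],\qquad \alpha\ge0,\ \lambda>0.\tag{2}$$

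Here $\mathcal L_\ell$ is the mean labeled logistic loss, and the expectation covers all groups. Pseudo-Labeling ($P$) uses $x'=x$. FixMatch ($F$) independently deletes the spurious patch with probability $p_d\in(0,1]$ and retains each semantic patch with probability $p_r\in(0,1]$. We write $\bar p_d=1-p_d$, $\bar p_r=1-p_r$, and $C=\alpha+\lambda\pi_0$.

**Initialization.** The two channels have equal parameters, so we drop their superscripts. Define

$$s_j=\langle w_j,u_0\rangle,\quad v_j=\langle w_j,q_0\rangle,\quad \beta_j=a_j[s_j]_+,\quad \gamma_j=a_j[v_j]_+,\quad u=\beta_0,\quad S=\beta_s.$$

We call $\beta_j$ the *strength* of pathway $j$, while $\gamma_j$ is its evaluation margin. Initially $s_j=\sqrt2a_j>0$ on every pathway. Semantic filters have $w_{j,1}-w_{j,2}=d_*:=(\sqrt2h)^{1/2}$, and the spurious filter has equal coordinates. The initial strengths are $u=\delta$, $S=M$, and $\beta_j=\varepsilon$ for $j\in V\setminus\{0\}$, where

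$$0<\varepsilon<\delta<h,\qquad M-\delta>\kappa,\qquad 0<\rho M-\delta<\kappa.\tag{3}$$

Thus $0<\rho<1$. The initial error group starts selected with the wrong label. The candidate group starts misclassified and rejected.

**Trajectories.** The vector field jumps at gates and ReLU kinks. A *trajectory* is an absolutely continuous, channel-symmetric path satisfying the flow almost everywhere. A ReLU derivative at zero, or a gate at $|f|=\kappa$, may take any value in $[0,1]$. The one exception is that Pseudo-Labeling accepts the root's evaluation group at equality. This definition includes the usual inclusive gate. Our results hold for every trajectory, and trajectories exist for all time under their hypotheses (Appendices A.3 and B.5).

**Quantities compared.** For $m\in\{F,P\}$, let $c_m$ and $e_m$ be the correctly and incorrectly selected masses, and let $Q_m=c_m/(c_m+e_m)$ be the precision. Let $\mathcal R_m$ be the classification error and $\mathcal R_{\rm lin}(Z_t^m)$ the least error of an affine classifier on the representation.

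### 3.2 FROM RESIDUALS TO FEATURE GROWTH

Let $r(z)=1/(1+e^z)$. Let $g_j$ and $\xi_j$ be the signed, loss-weighted residual signals that pathway $j$ receives through the directions $u_0$ and $q_0$. Appendix A.1 lists them. Each class has probability $1/2$, so

$$\dot a_j=\tfrac12(s_jg_j+v_j\xi_j),\qquad \dot w_j=\tfrac12a_j(g_ju_0+\xi_jq_0).\tag{4}$$

A semantic pathway is *active* if $v_j>0$. Otherwise both classes of its evaluation group have representation zero. Until that group is selected, three strength levels govern the pathway:

$$h=\frac\kappa2\quad<\quad b=\kappa-\varepsilon\quad<\quad\beta_*=\frac{9+\sqrt{17}}4\,\kappa.\tag{5}$$

It becomes active above $h$. At $b$, its pairs with untrained neighbors pass the gate. At $\beta_*$, its own evaluation group passes the gate.

### 3.3 FIXMATCH UNDER CORRECT AND INCORRECT SUPERVISION

We use either of two conditions. The first bounds the total error mass:

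$$L_1:=\lambda p_r\big[p_d\pi_0-(\nu+\omega)e^\kappa\big]>0.\tag{F1}$$

The second does not involve $\omega$. For $U\in(\delta,M]$, define

$$L_2=\lambda p_r(p_d\pi_0-\nu e^U),\qquad B=\lambda\bar p_d(\bar p_r\pi_0+\nu e^U),\qquad \Psi(z)=\frac{Me^{-M}}{L_2}\cdot\frac{Ce^{-z}+B}{z\,r(z)}.$$

We require that, for some such $U$,

$$M\ge1,\qquad L_2>0,\qquad \max\{\Psi(\delta),\Psi(U)\}\le1,\qquad M+\int_\delta^U\Psi(z)\,dz<U+\kappa.\tag{F2}$$

The function $\Psi$ bounds the growth of $S$ per unit growth of $u$. The last inequality makes the wrong margin $S-u$ fall below the gate before $u$ reaches $U$.

Let $D$ be the largest distance from the root, and let $\pi_{\min}=\min_{ij\in E}\pi_{ij}$.

**Proposition 1 (FixMatch learns every feature and corrects its errors).** *Let $p_r<1$.*

*(a) Assume (F1) or (F2), and let $L$ be $L_1$ or $L_2$ accordingly. For every*

$$t\ge T_F:=\frac1{\sqrt2(1-\tau)}\left[\frac{\log(\kappa/\delta)}{L}+\frac{D\log(\kappa/\varepsilon)}{\lambda\pi_{\min}p_r\bar p_r}\right],\tag{6}$$

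*all semantic pathways are active, all pairs are correctly selected, $\mathcal R_{\rm lin}(Z_t^F)=0$, and $\mathcal R_F(t)\le\nu+\omega$.*

*(b) Under (F2), $u-S\to\infty$. For all sufficiently large $t$, $c_F(t)=1$, $e_F(t)=0$, and $\mathcal R_F(t)=0$.*

Appendices B.1–B.3 give the proof.

### 3.4 A PERMANENT SEPARATION

The following condition makes the wrong labels outweigh the seed under Pseudo-Labeling before the root becomes active:

$$\rho M>3\delta,\qquad \lambda\tau e^\kappa\Big(\nu+\omega e^{(1-\rho)Mh/\delta}\Big)>C.\tag{P}$$

**Theorem 2 (Representation and selection at all late times).** *Let $G$ be any finite connected graph, let $p_r<1$, and assume (F2) and (P). There is a finite $T$ such that, for every $t\ge T$,*

$$\begin{aligned}
c_F(t)&=1>\pi_0=c_P(t), & e_F(t)&=0<\nu+\omega=e_P(t),\\
Q_F(t)&=1>\frac{\pi_0}{\pi_0+\nu+\omega}=Q_P(t), & \mathcal R_F(t)&=0<\nu+\omega+\frac{\pi_T}2=\mathcal R_P(t),\\
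\mathcal R_{\rm lin}(Z_t^F)&=0, & \mathcal R_{\rm lin}(Z_t^P)&=\frac{\pi_T}2.
\end{aligned}\tag{7}$$

*The two risks of Pseudo-Labeling have these values at every $t\ge0$.*

**Why the separation holds.** Under Pseudo-Labeling, $S/u$ cannot decrease. Root growth therefore makes the seed residual decay faster than the residuals of the wrong labels, and the root signal turns negative before $u$ reaches $h$. FixMatch sometimes sees the root without the spurious patch, so part of its root signal does not decay with $S$. It releases the wrong labels, and the root eventually overtakes the spurious feature. Appendix B.4 completes the proof.

**Range of the conditions.** Neither condition involves the graph or $\varepsilon$. Suppose that $\kappa\ge1$ and $\bar p_d\bar p_r<e^{\kappa-1}p_dp_r$. Then for any $\varepsilon<\delta<h$ and any positive proportions of the groups other than the initial error group, both conditions hold with $M$ large, $\nu$ small, and a suitable $\rho$ (Appendix B.9). As $\omega\to1$, the gaps in error and precision approach $1$. As $\pi_T\to1$, the probe gap approaches $1/2$. No larger gaps are possible with balanced labels.

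### 3.5 HOW FAR PSEUDO-LABELING CAN PROPAGATE

The second obstruction does not rely on wrong labels. Define

$$\Pi_j=\sum_{i\sim j}\pi_{ij}+\mathbf 1\{j=0\}\frac C\lambda,\qquad \theta_j=\frac{\sqrt2\,\tau(\beta_*-h)\mu_j}{8\Pi_j},\qquad \eta_j=\sqrt2\int_{\beta_*-\kappa}^\infty\frac{dy}{y+\theta_je^y}.\tag{8}$$

We will show that $\eta_j$ bounds the total signal $\sqrt2\int g_j\,dt$ after evaluation group $j$ is selected. Dropping $y$ from the denominator gives

$$\eta_j\le\frac{8e^{-(\beta_*-\kappa)}}{\tau(\beta_*-h)}\cdot\frac{\Pi_j}{\mu_j}.\tag{9}$$

At $\tau=0.95$ this is less than $0.00125\,\Pi_j/\mu_j$. Splitting the integral at $\log(1/\theta_j)$ also shows that $\eta_j=O(\log\log(\Pi_j/\mu_j))$ as the ratio grows with $\tau$ fixed.

Let $N$ be the set of neighbors of the root, and let $V_{\rm far}=V\setminus(N\cup\{0\})$. When $G$ is a tree with all pair masses equal to $\pi_e$, and $j$ has $k_j\ge1$ children, set

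$$\overline x_j=\varepsilon\Big(\frac{\beta_*e^{\eta_j}}b\Big)^{1/k_j},\qquad \underline x_j=\varepsilon\Big(\frac{\beta_*}b\Big)^{1/(k_j+\ell_j)},\tag{10}$$

where

$$\ell_0=\frac{C\,e^{-b(M/\delta-1)}}{\lambda\pi_e\tau},\qquad \ell_j=\min\big\{1,\tau^{-1}e^{-b(b/\varepsilon-1)}\big\}\quad(j\ne0).$$

**Theorem 3 (Limits of propagation).** *Consider Pseudo-Labeling with $\mu_0\ge3(\nu+\omega)$.*

*(a) On any connected graph, suppose that*

$$\log\frac h\varepsilon>\sum_{j\in N,\ j\sim i}\Big(\log\frac{\beta_*}h+\eta_j\Big)\qquad\text{for every }i\in V_{\rm far}.\tag{11}$$

*Then no pathway in $V_{\rm far}$ is ever active. For all $t\ge0$, both $\mathcal R_P(t)$ and $\mathcal R_{\rm lin}(Z_t^P)$ are at least $\frac12\sum_{i\in V_{\rm far}}\mu_i$.*

*(b) On a tree with equal pair masses, let $j\ne0$ satisfy $\overline x_j<b$. The strengths of its children never exceed $\overline x_j$, and its deeper descendants never move. If $\overline x_j\le h$, no descendant of $j$ is ever active.*

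*(c) On such a tree with the error-free population, (b) also holds for $j=0$. The root strength eventually exceeds $b$. Whenever $\beta_j$ exceeds $b$, every child of $j$ eventually has strength above $\min\{b,\underline x_j\}$.*

**Why propagation stops.** Under Pseudo-Labeling, a pair sends the same signal to both endpoints. Multiplying the strengths of $k$ children by $A$ therefore multiplies the parent's strength by at least $A^k$. Once the parent reaches $\beta_*$, it also trains on its own evaluation group. Its pair margins then grow fast enough that their residuals have finite integral. FixMatch avoids this because it sometimes shows a child without its parent.

**Corollary 4 (The critical branching number).** *Fix an error-free population on a tree with equal pair masses, the loss weights, and the ratio $\varepsilon/\kappa$. The numbers*

$$k_*=\frac{\log(\beta_*/b)}{\log(b/\varepsilon)},\qquad k_{\rm act}=\frac{\log(\beta_*/b)}{\log(h/\varepsilon)}$$

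*depend only on $\varepsilon/\kappa$. Suppose that no $k_j$ equals either one, and let $\tau$ be sufficiently close to $1$. Under Pseudo-Labeling, the children of $j$ eventually become active if and only if $k_j<k_{\rm act}$ and $k_i<k_*$ for every proper ancestor $i$ of $j$. FixMatch with $p_r<1$ activates the whole tree.*

For example, $\varepsilon=0.3\kappa$ gives $k_*\approx1.82$. Pseudo-Labeling then travels along a path but gets no further than the children of the first fork. Appendices B.5–B.8 prove Theorem 3 and Corollary 4.

**Every initialization admits a permanent gap.** Fix any values satisfying (3). Give the root one child, numbered $1$, and attach $k$ leaves to it. Take $\mu_1=\pi_e$, so that $\eta_1=O(\log\log k)$ and $\overline x_1<h$ for large $k$. Choose $\nu+\omega$ small enough for (F1) and Theorem 3. Pseudo-Labeling never activates a leaf, while FixMatch with $p_r<1$ activates them all. These requirements involve only ratios of masses other than the leaves' evaluation masses. The permanent probe gap can therefore be arbitrarily close to $1/2$.

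**Semantic masking is necessary.** If $p_r=1$ and (F1) or (F2) holds, then conclusions (a) and (b) of Theorem 3 also apply to FixMatch (Appendix B.8). Deleting the spurious patch alone is not enough.

## 4 WORKED INSTANCES

The certified instance of Anonymous (2026) uses the four-vertex graph with

$$\begin{gathered}\tau=0.95,\quad\alpha=\lambda=1,\quad p_d=0.6,\quad p_r=0.8,\quad M=5,\\ \pi_0=0.3,\quad\pi_e=0.15,\quad\pi_T=0.248,\quad\nu=\omega=0.001,\\ \varepsilon=h-0.001,\quad\delta=h-0.0005,\quad\rho M=\kappa+\delta-0.0001.\end{gathered}\tag{12}$$

This instance satisfies (F2), so FixMatch eventually has zero error and precision one on it. Pseudo-Labeling also activates all four pathways there. Our permanent lower bounds thus necessarily use hypotheses different from those of the earlier theorem. The table gives three changes to (12) that make the gap permanent. Appendix B.9 checks them.

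| Instance | Change from (12) | Times | $\mathcal R_F$ | $\mathcal R_P$ | Probe gap |
|---|---|---|---|---|---|
| Earlier result | none | $[0.45,0.48]$ | $0.002$ | $0.033$ | $0.031$ |
| I | $\delta=0.8$, $\rho=0.5$, any $\varepsilon<\delta$ | $[T,\infty)$ | $0$ | $0.126$ | $0.124$ |
| II | $\omega=0.05$, $\pi_T=0.199$ | $[T,\infty)$ | $0$ | $0.1505$ | $0.0995$ |
| III | any $\varepsilon\le0.22$ | $[T,\infty)$ | $0$ | $\ge0.031$ | $\ge0.031$ |

## 5 CONCLUSION

In this model, strong augmentation changes what is eventually learned. Under the stated conditions, FixMatch reaches every connected feature and repairs its confident errors. Pseudo-Labeling can be stopped forever by its wrong labels, or by the decay of residuals on correct ones.

The analysis retains the earlier paper's population gradient flow, symmetric warm start, and separate pathways. It does not cover finite samples or discrete steps. Conditions (F1), (F2), and (P) are sufficient, and we do not claim they are necessary. The permanence in Theorem 3 uses the model's assumption that evaluation groups belong to the unlabeled pool. Without that assumption, Appendix B.8 proves a delay that is doubly exponential in the branching number.

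## AI USE AND REPRODUCIBILITY STATEMENT

This paper was written by an AI system. It reports no experiments or simulations. All numerical values come from the displayed formulas, and the proofs have not been machine-checked.

## REFERENCES

Anonymous. Why weak-to-strong consistency regularization enables FixMatch to outperform Pseudo-Labeling: A feature-learning perspective. Submission to ICLR 2027, 2026.

E. Arazo, D. Ortego, P. Albert, N. E. O'Connor, and K. McGuinness. Pseudo-labeling and confirmation bias in deep semi-supervised learning. In *IJCNN*, 2020.

M.-F. Balcan, A. Blum, and K. Yang. Co-training and expansion: Towards bridging theory and practice. In *NeurIPS*, 2004.

A. Blum and T. Mitchell. Combining labeled and unlabeled data with co-training. In *COLT*, 1998.

T. Cai, R. Gao, J. D. Lee, and Q. Lei. A theory of label propagation for subpopulation shift. In *ICML*, 2021.

Y. Chen, C. Wei, A. Kumar, and T. Ma. Self-training avoids using spurious features under domain shift. In *NeurIPS*, 2020.

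S. S. Du, W. Hu, and J. D. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. In *NeurIPS*, 2018.

A. F. Filippov. *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

S. Frei, D. Zou, Z. Chen, and Q. Gu. Self-training converts weak learners to strong learners in mixture models. In *AISTATS*, 2022.

H. Lang, D. Sontag, and A. Vijayaraghavan. Theoretical analysis of weak-to-strong generalization. arXiv:2405.16043, 2024.

D.-H. Lee. Pseudo-label: The simple and efficient semi-supervised learning method for deep neural networks. In *ICML Workshop on Challenges in Representation Learning*, 2013.

J. Li, J. Pan, V. Y. F. Tan, K.-C. Toh, and P. Zhou. Towards understanding why FixMatch generalizes better than supervised learning. In *ICLR*, 2025.

A. M. Oberman. Fast rates for semi-supervised learning via data-augmentation graph regularization. arXiv:2607.07513, 2026.

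M. Pezeshki, O. Kaba, Y. Bengio, A. Courville, D. Precup, and G. Lajoie. Gradient starvation: A learning proclivity in neural networks. In *NeurIPS*, 2021.

R. Shen, S. Bubeck, and S. Gunasekar. Data augmentation as feature manipulation. In *ICML*, 2022.

K. Sohn, D. Berthelot, C.-L. Li, Z. Zhang, N. Carlini, E. D. Cubuk, A. Kurakin, H. Zhang, and C. Raffel. FixMatch: Simplifying semi-supervised learning with consistency and confidence. In *NeurIPS*, 2020.

D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, and N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 19, 2018.

C. Wei, K. Shen, Y. Chen, and T. Ma. Theoretical analysis of self-training with deep networks on unlabeled data. In *ICLR*, 2021.

## A PARAMETER DYNAMICS FOR ALL TRAINING TIMES

Differential statements hold almost everywhere. We use that $r$ is decreasing, that $r(-z)=e^zr(z)$, and that

$$r(z)\le e^{-z}\quad(z\in\mathbb R),\qquad r(z)\ge\tau e^{-z}\quad(z\ge\kappa),\qquad r(\kappa)=1-\tau.\tag{13}$$

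### A.1 The signals

Write $(n,\varrho)\in\{(\nu,1),(\omega,\rho)\}$ for the mass and scale of an error group. The true-label margins of the seed, pair, evaluation, and error groups are $S+u$, $\beta_i+\beta_j$, $\gamma_j$, and $u-\varrho S$. Averaging over masks gives the following contributions. Unlabeled contributions are multiplied by their gates.

| Source | Contribution to $g_0$ | Contribution to $g_s$ |
|---|---|---|
| Labeled set | $\alpha r(S+u)$ | $\alpha r(S+u)$ |
| Seed | $\lambda\pi_0p_r[p_dr(u)+\bar p_dr(S+u)]$ | $\lambda\pi_0\bar p_d[\bar p_rr(S)+p_rr(S+u)]$ |
| Error group, wrong label | $-\lambda np_r[p_dr(-u)+\bar p_dr(\varrho S-u)]$ | $\lambda n\varrho\bar p_d[\bar p_rr(\varrho S)+p_rr(\varrho S-u)]$ |
| Error group, correct label | $\lambda np_r[p_dr(u)+\bar p_dr(u-\varrho S)]$ | $-\lambda n\varrho\bar p_d[\bar p_rr(-\varrho S)+p_rr(u-\varrho S)]$ |

A correctly selected pair $ij$ contributes

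$$\lambda\pi_{ij}p_r\big[\bar p_rr(\beta_j)+p_rr(\beta_i+\beta_j)\big]\tag{14}$$

to $g_j$. A correctly selected evaluation group gives $\xi_j=\lambda\mu_jp_rr(\gamma_j)$, and $\xi_s=0$ always. The formulas for Pseudo-Labeling result from substituting $(p_d,p_r)=(0,1)$.

These formulas assume $s_j>0$. If $s_j<0$, then $g_j=0$. If $s_j=0$, each term of $g_j$ is multiplied by a number in $[0,1]$. Equation (4) holds in all three cases. Omitting the index, it gives

$$\dot\beta=\Big(a^2+\frac{s^2}2\Big)g+\frac{a^2+sv}2\,\xi\quad(s>0),\qquad \dot\gamma=\frac{a^2+sv}2\,g+\frac{a^2+v^2}2\,\xi\quad(v>0).\tag{15}$$

It also shows that $\|w\|^2-a^2$ is conserved. For a semantic pathway with $d=w_1-w_2=s-2v$, we obtain

$$2a^2=s^2+d^2-d_*^2,\qquad \dot d=-a\xi/2.\tag{16}$$

### A.2 Growth, activation, and risk

**Lemma 5.** *The following hold for both methods.*

*(a) As long as $\xi_j$ has vanished, $s_j=\sqrt2a_j>0$ and $\frac d{dt}\log\beta_j=\sqrt2g_j$. This applies to the spurious pathway at all times. For a semantic pathway it applies at least until $\beta_j$ first reaches $\beta_*$, which is when $\gamma_j$ first reaches $\kappa$. Until then, $j$ is active exactly when $\beta_j>h$.*

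*(b) As long as $a_0>0$, no seed, pair, or evaluation group is wrongly selected. For $j\in V\setminus\{0\}$, we have $g_j,\xi_j\ge0$, and $a_j,w_{j,1},w_{j,2}$ are nondecreasing.*

*(c) If $a_j,s_j>0$ and $g_j\ge0$, then $\frac d{dt}\log\beta_j\ge\sqrt2g_j$.*

*(d) If $a_j$ has stayed positive and $\beta_j>h$, then the semantic pathway $j$ is active.*

*(e) Both $\mathcal R_m$ and $\mathcal R_{\rm lin}$ are at least $\frac12\sum_{j\text{ inactive}}\mu_j$. If $s_j>0$ for all $j\in V$, then $\mathcal R_{\rm lin}$ equals this value.*

*Proof.* (a) With $\xi=0$, equation (4) gives $\dot a=sg/2$ and $\dot s=ag$. These preserve $s=\sqrt2a$, so $\dot a=ag/\sqrt2$. For a semantic pathway $d=d_*$, and hence

$$\gamma=\tfrac12a[s-d_*]_+=\tfrac12\big[\beta-\sqrt{h\beta}\big]_+.$$

This is positive exactly when $\beta>h$, and it equals $\kappa$ exactly when $\beta=\beta_*$.

(b) While all semantic heads are positive, the margins in question are nonnegative. Every nonroot signal is then nonnegative, and (4) gives the monotonicity. A nonroot head therefore cannot be the first to vanish.

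(c) The $\xi$ term of $\dot\beta$ in (15) is nonnegative, because $\xi\ne0$ requires $v>0$. Also $a^2+s^2/2\ge\sqrt2as$.

(d) By (16), $d\le d_*$. If $v\le0$, then $0<s\le d\le d_*$. Hence $2a^2\le s^2$ and $\beta\le d_*^2/\sqrt2=h$.

(e) Every classifier on $Z$ errs on half of an inactive evaluation group. For equality, use weights $+1$ and $-1$ on the semantic coordinates of the positive and negative channels, and weight zero on the spurious coordinates. This classifies all other groups correctly. ∎

### A.3 Existence of trajectories

We use the following standard theorem (Filippov, 1988, Chapter 2). Suppose a set-valued field on $\mathbb R^n$ is upper semicontinuous, has nonempty compact convex values, and grows at most linearly. Then its differential inclusion has an absolutely continuous solution on $[0,\infty)$ from every initial point.

Allow every gate and ReLU derivative to range over $[0,1]$ at its discontinuity. The resulting field in the channel-symmetric variables is locally bounded and has closed graph, so it is upper semicontinuous. It is affine in the gates $\chi$ and in their products $\chi'$ with ReLU derivatives. The constraints $0\le\chi'\le\chi\le1$ are convex, so its values are convex. Growth is at most linear because $r\le1$. This gives FixMatch trajectories.

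For Pseudo-Labeling, apply the theorem with the root's evaluation group omitted, and stop when $\gamma_0$ first equals $\kappa$. Under (P), Appendix B.4 shows that this never happens. Appendix B.5 gives the continuation when $\mu_0\ge3(\nu+\omega)$.

## B PROOFS OF THE LONG-TIME COMPARISONS

### B.1 The root under FixMatch

This subsection allows $p_r=1$.

**Lemma 6.** *Under (F1) or (F2), FixMatch always selects the seed, and $u\ge\delta$. Under (F1), $g_0\ge L_1r(u)$ whenever $u\le\kappa$. Under (F2), $g_0\ge L_2r(u)$ at all times, and no group is wrongly selected when $u\ge U$.*

*Proof.* While $u>0$, we have $a_0,s_0>0$. If the seed is selected, it contributes at least $\lambda p_rp_d\pi_0r(u)$ to $g_0$. A wrongly selected group of mass $n$ contributes at least $-\lambda p_rn\,r(-u)=-\lambda p_rne^ur(u)$. All other terms are nonnegative.

*Case (F1).* Let $t_1$ be the first time that $u=0$ or $S+u=\kappa$, and suppose it is finite. Before $t_1$, the bounds above give $g_0\ge L_1r(u)$ whenever $u\le\kappa$. By Lemma 5(c), $u$ increases in that range. Thus $u\ge\delta$, and $u$ cannot fall below $\kappa$ after reaching it.

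If $S+u=\kappa$ at $t_1$, then $u(t_1)<\kappa$, so $u<\kappa$ on all of $[0,t_1]$. No error group has then been correctly selected. Hence $g_s\ge0$ and $S\ge M>\kappa$, a contradiction.

*Case (F2).* The function $\Psi$ is a nonnegative combination of the convex functions $e^{-z}/z$, $1/z$, and $e^z/z$. So it is convex, and $\Psi\le1$ on $[\delta,U]$. Define

$$\varphi(z)=M+\int_\delta^{\min(z,U)}\Psi+[z-U]_+,\qquad z\ge\delta.$$

Then $0<\varphi'\le1$. Let $t_1$ be the first time that one of the following holds, and suppose it is finite:

1. $u=0$ or $S+u=\kappa$;
2. $\rho S-u=\kappa$;
3. $u\ge U$ and $S-u\ge\kappa$.

Before $t_1$, only the initial error group can be wrongly selected, and only when $u<U$. Appendix A.1 and (13) give

$$g_0\ge L_2r(u),\qquad g_s\le e^{-S}(Ce^{-u}+B).$$

Therefore $\dot u\ge\sqrt2L_2ur(u)>0$, and

$$\dot S\le\frac{Se^{-S}}{Me^{-M}}\,\Psi(u)\,\dot u.\tag{17}$$

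Suppose that $S\ge\varphi(u)$, and recall that $ze^{-z}$ decreases for $z\ge1$. If $u<U$, the coefficient of $\dot u$ in (17) is at most $\Psi(u)=\varphi'(u)$. If $u=U+x$ with $x>0$, then $S\ge M+x$ and $\Psi(u)\le\Psi(U)e^x/(1+x/U)$. Since $U\le M$, the coefficient is at most

$$\Psi(U)\,\frac{1+x/M}{1+x/U}\le1=\varphi'(u).$$

So $S-\varphi(u)$ is nonincreasing wherever it is positive. It starts at zero, and hence $S\le\varphi(u)$ on $[0,t_1]$.

It follows that $\rho S-u\le\rho\varphi(u)-u\le\rho M-\delta<\kappa$, which excludes event 2. For $u\ge U$, we have $S-u\le\varphi(U)-U<\kappa$, which excludes event 3. Event 1 is excluded as in the first case. Thus $t_1=\infty$. ∎

### B.2 Propagation under FixMatch

By Lemmas 5(c) and 6, $\frac d{dt}\log u\ge\sqrt2L(1-\tau)$ while $u\le\kappa$. The root therefore reaches $\kappa$ within the time given by the first term of (6), and it stays at or above $\kappa$.

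Suppose that $\beta_i\ge\kappa$ from some time onward, and let $j\ne0$ be a neighbor of $i$. The pair $ij$ is selected from then on. By (14),

$$\frac d{dt}\log\beta_j\ge\sqrt2\lambda\pi_{\min}p_r\bar p_r\,r(\beta_j).\tag{18}$$

Hence $\beta_j$ reaches $\kappa$ within a further time $\log(\kappa/\varepsilon)/[\sqrt2(1-\tau)\lambda\pi_{\min}p_r\bar p_r]$. It is nondecreasing by Lemma 5(b).

Induction on distance gives $\beta_j\ge\kappa$ for all $j\in V$ and $t\ge T_F$. Lemma 5(d,e) gives activation and zero probe risk. Only the error groups can still be misclassified. This proves Proposition 1(a). ∎

### B.3 Correction of the wrong labels

Assume (F2), and define

$$\Lambda(z)=\int_1^z\frac{dy}{y\,r(y)},\qquad\text{so that}\qquad\Lambda(z)\sim e^z/z\quad(z\to\infty).$$

Lemma 6 gives $\frac d{dt}\Lambda(u)\ge\sqrt2L_2$. Thus $u\to\infty$, and wrong selections end for good once $u\ge U$. By (18), every other semantic strength also diverges.

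By Lemma 5(a), each $\gamma_j$ reaches $\kappa$. It is nondecreasing by (15), and strictly increasing once $g_j>0$, which holds for all large $t$. All evaluation groups are therefore eventually selected for good.

It remains to compare $u$ with $S$. For large $t$, equation (15) gives $\dot\gamma_0\ge\gamma_0\xi_0=\lambda\mu_0p_r\gamma_0r(\gamma_0)$. With no wrong selections, $g_s\le Cr(S)$. Hence

$$\frac d{dt}\Lambda(\gamma_0)\ge\lambda\mu_0p_r,\qquad \frac d{dt}\Lambda(S)\le\sqrt2C.$$

So $\gamma_0\to\infty$, and $\Lambda(S)\le K\Lambda(\gamma_0)$ for some constant $K$ and all large $t$. Since $\Lambda(z+c)/\Lambda(z)\to e^c$, choosing $e^c>K$ gives $S\le\gamma_0+c$ for large $t$.

Now $u-\gamma_0=a_0w_{0,1}$. The coordinate $w_{0,1}$ is positive and nondecreasing, because $g_0>0$. Also $a_0\to\infty$, because $\gamma_0\le a_0\|w_0\|$ diverges while $\|w_0\|^2-a_0^2$ is constant. Therefore

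$$u-\rho S\ge u-S\ge a_0w_{0,1}-c\longrightarrow\infty.$$

Every group eventually has true-label margin above $\kappa$. This proves Proposition 1(b). ∎

### B.4 Incorrect selections trap Pseudo-Labeling

Assume (P). Let $t_1$ be the first time that $u=h$ or $\rho S-u=0$.

Before $t_1$, pair margins are at most $h+\varepsilon<\kappa$ and evaluation margins vanish. Nonroot semantic pathways thus stay at their initial values. Neither error group is correctly selected, so Appendix A.1 gives $g_s\ge0$ and $g_s\ge g_0$. By Lemma 5(a), both $S$ and $S/u$ are nondecreasing. For $\varrho\in\{1,\rho\}$, the wrong margin

$$\varrho S-u=S(\varrho-u/S)\tag{19}$$

is a product of positive nondecreasing factors. In particular, $\rho S-u$ cannot reach zero. The seed and the initial error group remain selected.

Suppose that $u(t_1)=h$. Then $S(t_1)\ge Mh/\delta$, and (P) gives $\rho S(t_1)-h>2h=\kappa$. Both error groups are therefore wrongly selected just before $t_1$. By (13),

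$$g_0\le e^{-S-u}\Big[C-\lambda\tau e^{2u}\big(\nu+\omega e^{(1-\rho)S}\big)\Big].$$

By (P), the bracket is negative at $t_1$, and hence on an interval ending at $t_1$. So $u$ decreases on that interval, which contradicts its first arrival at $h$ from below. Thus $t_1=\infty$.

No pair or evaluation group is ever selected, and no semantic pathway is ever active. Hence $c_P=\pi_0$, and Lemma 5(e) gives $\mathcal R_{\rm lin}(Z_t^P)=\pi_T/2$. The seed and pairs are classified correctly, both error groups incorrectly, and half of each evaluation group incorrectly. So $\mathcal R_P=\nu+\omega+\pi_T/2$.

Finally, $g_s\ge Cr(S+h)$ forces $S\to\infty$. By (19), the candidate's wrong margin is at least $S(\rho-\delta/M)$, which eventually exceeds $\kappa$. From then on $e_P=\nu+\omega$. Together with Proposition 1, this proves Theorem 2. ∎

### B.5 The root head stays positive

**Lemma 7.** *If $\mu_0\ge3(\nu+\omega)$, then $a_0>0$ at all times under Pseudo-Labeling.*

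*Proof.* Work before a first zero of $a_0$, and omit the index $0$. A selected sample has residual at most $r(\kappa)$. By Lemma 5(b),

$$g\ge-\lambda(\nu+\omega)r(\kappa)\ge-\lambda\mu_0r(\kappa)/3.$$

Suppose that $\gamma\ge\kappa$. Then $a^2+v^2\ge2\kappa>2d_*^2$. Since $d\le d_*$,

$$a^2+sv\le a^2+2v^2+d_*v\le a^2+\tfrac52v^2+\tfrac12d_*^2\le\tfrac{11}4(a^2+v^2).$$

If $s\ge0$, the left side is positive, and if $s<0$, then $g=0$. In both cases (15) gives

$$\dot\gamma\ge\frac{\lambda\mu_0}2(a^2+v^2)\Big[r(\gamma)-\frac{11}{12}r(\kappa)\Big].\tag{20}$$

This is positive for $\gamma\in[\kappa,\kappa']$, for some fixed $\kappa'>\kappa$.

An absolutely continuous function has zero derivative almost everywhere on a level set. By (20), the set of times with $\gamma=\kappa$ therefore has measure zero. So $\xi=0$ almost everywhere before $t_*=\inf\{t:\gamma(t)>\kappa\}$, and Lemma 5(a) keeps $a$ positive up to $t_*$. Once $\gamma>\kappa$, inequality (20) prevents a return to $\kappa$. Thus $av>\kappa$ after $t_*$, and $a$ cannot vanish. ∎

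To finish the construction in Appendix A.3, restart the inclusion when $\gamma_0$ first equals $\kappa$, now always including the root's evaluation group with its correct label. The bounds on $a^2+v^2$ and on the bracket in (20) are strict at $\gamma=\kappa$. So $\dot\gamma_0>0$ on a two-sided neighborhood of that level. Hence $\gamma_0>\kappa$ thereafter, and the continuation obeys the actual gate.

### B.6 A finite total signal for each pathway

**Lemma 8.** *Consider Pseudo-Labeling with $a_0>0$ at all times. Let $j\in V\setminus\{0\}$, or let $j=0$ in the error-free population. For $\beta_j(0)\le x\le\beta_*$,*

$$\sqrt2\int_0^\infty\mathbf 1\{\beta_j\ge x\}\,g_j\,dt\le\log\frac{\beta_*}x+\eta_j.\tag{21}$$

*Proof.* Omit the index $j$. All signals on this pathway are nonnegative, so its parameters are nondecreasing. By Lemma 5(a), the part of the integral before $\beta$ reaches $\beta_*$ is at most $\log(\beta_*/x)$.

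Suppose that $\beta$ reaches $\beta_*$, and consider later times. Set $y=aw_1=\beta-\gamma$, which starts from $\beta_*-\kappa$. By (4),

$$\dot y=\tfrac12(sw_1+a^2)g+\tfrac12vw_1\xi.\tag{22}$$

Since $s\ge w_1>0$, the coefficient of $g$ is at least $(w_1^2+a^2)/2\ge y$. The product $vw_1$ is nondecreasing. At the arrival time it equals $(s^2-d_*^2)/4=\sqrt2(\beta_*-h)/4$.

Every sample contributing to $g$ has margin at least $\beta$, so $g\le\lambda\Pi e^{-\beta}$. Where $\gamma>\kappa$, we have $\xi\ge\lambda\mu\tau e^{-\gamma}$, and therefore

$$\xi\ge\frac{\tau\mu}\Pi e^yg.$$

Almost everywhere on $\{\gamma=\kappa\}$, equation (15) forces $g=\xi=0$, so the inequality holds there too. Substituting into (22) gives

$$\dot y\ge(y+\theta e^y)\,g.$$

Divide by $y+\theta e^y$ and integrate. The remaining part of the left side of (21) is at most $\eta$. ∎

### B.7 General graphs

Lemma 7 allows us to apply Lemma 8. Suppose that some pathway in $V_{\rm far}$ reaches strength $h$. Let $i$ be a first one to do so, at time $t_1$.

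Before $t_1$, no pair inside $V_{\rm far}$ passes the gate. A pair $ij$ with $j\in N$ passes only when $\beta_j>h$, and it contributes equally to $g_i$ and $g_j$. All terms of $g_j$ are nonnegative. By Lemmas 5(a) and 8,

$$\log\frac h\varepsilon=\sqrt2\int_0^{t_1}g_i\,dt\le\sum_{j\in N,\ j\sim i}\sqrt2\int_0^\infty\mathbf 1\{\beta_j\ge h\}g_j\,dt\le\sum_{j\in N,\ j\sim i}\Big(\log\frac{\beta_*}h+\eta_j\Big).$$

This contradicts (11). Lemma 5(a,e) now gives Theorem 3(a). ∎

### B.8 Trees and the critical branching number

Fix a vertex $j$ covered by Lemma 8, with $k=k_j$ children. Let $t_j=\inf\{t:\beta_j(t)>b\}$.

No descendant of $j$ moves before $t_j$. Indeed, pairs between untrained descendants have margin $2\varepsilon<\kappa$. Pairs from $j$ to untrained children are rejected while $\beta_j<b$. On $\{\beta_j=b\}$, Lemma 5(c) forces $g_j=0$ almost everywhere, so those pairs carry no signal there either.

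Assume that $t_j<\infty$. After $t_j$, all pairs from $j$ to its children are selected. Let $t_j'\le\infty$ be the first time a child reaches $b$. On $(t_j,t_j')$, each child strength solves

$$\dot x=\sqrt2\,x\,g,\qquad g=\lambda\pi_er(\beta_j(t)+x),\qquad x(t_j)=\varepsilon.\tag{23}$$

The right side is locally Lipschitz in $x$, so all children have the same strength $x(t)$.

**Upper bound.** Since $g_j\ge kg$, Lemma 8 gives

$$k\log(x/\varepsilon)\le\log(\beta_*/b)+\eta_j.$$

That is, $x\le\overline x_j$. If $\overline x_j<b$, then $t_j'=\infty$, and deeper descendants never move. This proves Theorem 3(b) and its extension to the error-free root.

**Lower bound.** Let $\nu=\omega=0$, so that all strengths are nondecreasing. Before $t_0$, we have $g_0=g_s=Cr(S+u)$ and hence $S=Mu/\delta$. The signal is bounded away from zero while $u\le b$, so $t_0<\infty$. Afterwards $S\ge Mb/\delta$.

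We claim that

$$g_j\le(k+\ell_j)g\qquad\text{on }(t_j,t_j').\tag{24}$$

On this interval, (13) gives $g\ge\lambda\pi_e\tau e^{-\beta_j-b}$. For the root, the only signal besides the child pairs is $Cr(S+u)\le Ce^{-Mb/\delta-u}\le\ell_0g$.

For $j\ne0$, let $p$ be its parent. All growth of $\beta_j$ from $\varepsilon$ to $b$ came from the pair $pj$, after time $t_p$. That signal also entered $g_p$. By Lemma 5(a,c), $\beta_p\ge b^2/\varepsilon$ from time $t_j$ onward. The ratio of the parent-pair signal to $g$ is therefore

$$\frac{r(\beta_p+\beta_j)}{r(x+\beta_j)}\le\min\big\{1,\tau^{-1}e^{-(b^2/\varepsilon-b)}\big\}=\ell_j.$$

This proves (24).

If $t_j'<\infty$, the children reach $b$. Otherwise $\beta_j$ must reach $\beta_*$, since the bound $g\ge\lambda\pi_er(\beta_*+b)$ for all later time would make $x$ diverge. Integrating (24) up to that arrival gives

$$\log(\beta_*/b)\le(k+\ell_j)\log(x/\varepsilon),$$

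so $x\ge\underline x_j$. In both cases the children keep growing strictly, because their pairs with $j$ remain selected. This proves Theorem 3(c). ∎

**Proof of Corollary 4.** Let $\tau\to1$. Equation (9) gives $\eta_j\to0$. Since $b/\varepsilon>1$ is fixed and $M/\delta>3$, also $\ell_j\to0$. Both $\overline x_j/\varepsilon$ and $\underline x_j/\varepsilon$ thus converge to $(\beta_*/b)^{1/k_j}$. This limit exceeds $b/\varepsilon$ exactly when $k_j<k_*$. It exceeds $h/\varepsilon$ exactly when $k_j<k_{\rm act}$.

The tree is finite and equalities are excluded, so all these comparisons are settled for $\tau$ near $1$. By induction from the root, $\beta_j$ exceeds $b$ exactly when every proper ancestor has fewer than $k_*$ children. If it does not, its children never move. If it does, Theorem 3(b,c) and Lemma 5(d) show that they activate exactly when $k_j<k_{\rm act}$. For FixMatch, (F1) holds automatically. ∎

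**FixMatch without semantic masking.** If $p_r=1$, the pair and evaluation signals of FixMatch have the same formulas as those of Pseudo-Labeling. Lemma 6 supplies $a_0>0$. The proofs of Lemma 8 for $j\ne0$ and of Theorem 3(a,b) use nothing else about the method.

**Evaluation groups withheld from training.** In this variant Lemma 5(a) holds for all time. Equation (23) and $g_j\ge kg$ give $\beta_j\ge b(x/\varepsilon)^k$. While $x\in[\sqrt{\varepsilon b},b]$, we thus have $g\le\lambda\pi_e\exp[-b(b/\varepsilon)^{k/2}]$. Under Pseudo-Labeling, the grandchildren of $j$ cannot move before time

$$\frac{\log(b/\varepsilon)}{2\sqrt2\lambda\pi_e}\exp\big[b(b/\varepsilon)^{k/2}\big].$$

### B.9 Checking the parameter instances

**The general family.** Assume that $\kappa\ge1$ and $\bar p_d\bar p_r<e^{\kappa-1}p_dp_r$. Since $\delta<h$, we may fix $x\in(3\delta,\kappa+\delta)$. Set

$$\rho=x/M,\qquad\nu=e^{-2M},\qquad U=M-\kappa+1,$$

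and give the other groups fixed positive proportions of the mass $1-\nu$. Conditions (3) and (P) hold for large $M$. As $M\to\infty$, we have $\nu e^U\to0$ and $\Psi(\delta)\to0$. Using $\int_\delta^Ue^zz^{-1}dz\sim e^U/U$, both $\Psi(U)$ and $\int_\delta^U\Psi$ converge to

$$e^{1-\kappa}\frac{\bar p_d\bar p_r}{p_dp_r}<1=U+\kappa-M.$$

So (F2) holds for large $M$.

**Condition (F2) in Section 4.** Take $U=3$. Then $C=1.3$, $L_2>0.12793$, and $B<0.03204$, which give $\Psi(0.8)<0.655$ and $\Psi(3)<0.180$. By convexity, every $\delta\in[0.8,h)$ satisfies $\Psi(\delta)<1$ and

$$M+\int_\delta^3\Psi<5+1.1\,(0.655+0.180)<5.92<3+\log19.$$

This covers (12) and Instances I–III.

**Instances I and II.** Here $\tau e^\kappa=18.05$. In Instance I, $\rho M=2.5>3\delta$ and $(1-\rho)Mh/\delta>4.6$. The left side of the second inequality in (P) exceeds $18.05\,(0.001+0.099)>1.8$. In Instance II, $\rho M-3\delta=0.0009$ and $(1-\rho)Mh/\delta>0.58$. The left side exceeds $18.05\,(0.001+0.089)>1.6$. Both values exceed $C$, so Theorem 2 applies.

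**Instance III.** We have $\mu_0=0.062\ge3(\nu+\omega)$ and $V_{\rm far}=\{3\}$. Equation (9) gives $\eta_1<0.0061$. Thus (11) holds for $\varepsilon\le0.22$, because $0.22\,(\beta_*/h)e^{\eta_1}<1.46<h$.

**The representation gap closes in (12).** Consider Pseudo-Labeling on $[0,0.7]$, while all semantic strengths lie in $[1.47,1.53]$ and $S\in[5,5.1]$. In this region,

$$g_j\le1.3\,r(5)+0.3\,r(\kappa)<0.024\quad(j\in V),\qquad 0<g_s<0.009,$$

$$g_0\ge1.3\,r(6.63)-0.002\,r(\kappa)>0.0016.$$

All strengths are therefore nondecreasing, with $\beta_j<1.51$ and $S<5.05$ through time $0.7$. So the trajectory stays in the region.

The root grows at rate above $0.0033$ and passes $b$ by time $0.46$. A selected pair raises each nonroot endpoint at rate at least $\sqrt2\,(1.47)(0.15)\,r(3.06)>0.0139$. Pathways $1$ and $2$ thus pass $b$ within a further $0.144$. Pathway $3$ passes $h$ within another $0.072$. Hence $\mathcal R_{\rm lin}(Z_{0.7}^P)=0$.
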